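\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\FL}{FL}
\DeclareMathOperator{\fma}{fma}
\DeclareMathOperator{\hypot}{hypot}
\newcommand{\T}{\mathtt{T}}
\newcommand{\err}[1]{\langle #1\rangle}
\newcommand{\ul}[1]{\underline{#1}}

\title{A short roundoff analysis of the triangularization\\
in the Kogbetliantz SVD of order two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Novakovi\'{c}'s relative error bounds for the
triangularization of a real $2\times 2$ matrix without zeros, a phase of
his Kogbetliantz method for the singular value decomposition (SVD).
Binary arithmetic with rounding to nearest, a fused multiply-add, a
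correctly rounded $\hypot$, and the absence of inexact underflows are
assumed.  As in the original method, one element may be evaluated in a
datatype of at least twice the working precision and with a wide enough
exponent range.  The proof counts the roundings and bounds one
logarithmic derivative, and needs no theorem on double rounding.  All the
original bounds follow.  To first order in the unit roundoff
$\varepsilon$, two of them are also lowered, from $3.5\varepsilon$ to
$3\varepsilon$ and from $4.5\varepsilon$ to $4\varepsilon$.
\end{abstract}

\section{Introduction}\label{s:1}
The Kogbetliantz method~\cite{Kogbetliantz} reduces the singular value
decomposition (SVD) of a square matrix to a sequence of SVDs of order
two.  These are best understood for triangular matrices, for which
LAPACK~\cite{LAPACK} offers the \texttt{xLASV2} routine and detailed
error analyses are available~\cite{Hari-Matejas}.  A matrix without
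zeros can be made triangular by a plane rotation, but one of the rotated
elements is then obtained by a subtraction and can lose its relative
accuracy.  Novakovi\'{c}~\cite{Novakovic} evaluates that element partly
in a wider datatype.  His main theorem~\cite[Theorem~3.4]{Novakovic}
states that, if nothing underflows, every element of the triangular
factor is computed with a relative error of a few unit roundoffs.

This work gives a simpler proof of that theorem, for the same algorithm
and under no additional assumptions.

The original proof, which appears to be the only one so far, has three
stages.  The error in the secant of the rotation angle is bounded
in~\cite[Lemma~3.1]{Novakovic}.  The errors in the numerators of the
rotated elements are bounded, by sign cases,
in~\cite[Lemma~3.3]{Novakovic}.  Finally, the theorems of
Figueroa~\cite{Figueroa} and Roux~\cite{Roux} are invoked to show that a
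quotient, rounded first to the wider and then to the working datatype,
is correctly rounded.  Here, these stages are simplified as follows:
\begin{enumerate}
\item Errors are measured on the logarithmic scale, where a product or a
  quotient costs the sum of the errors in its operands.  The roundings
  then only have to be counted.
\item Both rotated elements are viewed as values of one function of the
  tangent of the rotation angle.  A single derivative of that function
  replaces both lemmas.
\item The roundings in the wider datatype are counted like all others.
  The original bounds leave enough room for them, so correct rounding of
  the quotient is not needed.
\end{enumerate}

The tools are classical.  The logarithmic error measure is Olver's
relative precision~\cite{Olver}, the notation for it is adapted from
Stewart's error counters (see~\cite[Sect.~3.4]{Higham}), and the
logarithmic derivative is, up to sign, the usual relative condition
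number.  The two fractions that make up this derivative already occur,
separately, in the two lemmas cited above, and one of them also
in~\cite[proof of Theorem~1]{Novakovic-Jacobi}.  No result from these
works is used without proof.

Section~\ref{s:2} fixes the arithmetic and the notation.  The
triangularization is recalled and analyzed in Section~\ref{s:3}.  In
Section~\ref{s:4} the theorem from~\cite{Novakovic} is deduced with its
original constants, and Section~\ref{s:5} contains the closing remarks.

\section{Floating-point considerations}\label{s:2}
Let the working datatype be binary, as in~\cite{IEEE}, with $p$ bits of
significand and $\varepsilon=2^{-p}$.  Let $\check{\mu}$ be its smallest
positive (subnormal) value, $\nu$ its largest finite value, and $\fl$ the
rounding to nearest.  The functions
\[
  \fma(a,b,c)=\fl(ab+c),\qquad \hypot(a,b)=\fl\bigl(\sqrt{a^2+b^2}\bigr)
\]
round only once.  Input data are taken to be exact, and the computed
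quantities are underlined.

A wider binary datatype $\T$ is also used, with $p_{\T}$ bits of
significand, $\varepsilon_{\T}=2^{-p_{\T}}$, and the rounding to nearest
$\FL$.  It is only required that
\begin{equation}\label{e:T}
  p_{\T}\ge 2p,\qquad
  \text{the normal range of $\T$ contains $[\check{\mu}^2/\nu,\nu^2]$}.
\end{equation}
Both choices from~\cite{Novakovic} satisfy~\eqref{e:T}.  For single
precision, $\T$ is double precision, $53\ge 48$, and the interval lies in
$[2^{-426},2^{256}]$.  For double precision, $\T$ is quadruple precision,
$113\ge 106$, and the interval lies in $[2^{-3172},2^{2048}]$.

Let $\lambda=1+\varepsilon$.  For a real $k\ge 0$, let each occurrence of
$\err{k}$ stand for some factor in $[\lambda^{-k},\lambda^k]$.  Then
\[
  \err{k}\err{l}=\err{k+l},\qquad \err{k}/\err{l}=\err{k+l}.
\]
Barring overflow and inexact underflow, a rounding gives the same result
as with an unbounded exponent range.  If $2^e\le|z|<2^{e+1}$, then
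$|\fl(z)-z|\le 2^e\varepsilon$, and \emph{both} $|z|$ and $|\fl(z)|$ are
at least $2^e$.  Thus neither $\fl(z)/z$ nor $z/\fl(z)$ exceeds
$\lambda$ (see also~\cite{Jeannerod-Rump}).  The same argument applies in
$\T$, so
\begin{equation}\label{e:fl}
  \fl(z)=z\err{1},\qquad \FL(z)=z\err{\eta},\qquad
  \text{where }\lambda^{\eta}=1+\varepsilon_{\T}.
\end{equation}
These relations also hold for $z=0$.

\section{The triangularization of general matrices of order two}\label{s:3}
The algorithm from~\cite[Sect.~3.2.2]{Novakovic} is described in
Section~\ref{ss:3.1}, in a notation that treats the two rotated elements
alike.  Its errors are bounded in Section~\ref{ss:3.2}.  It is assumed
throughout that no inexact underflow occurs in the working precision.

\subsection{Prescaling, pivoting, and the rotation}\label{ss:3.1}
Let $G$ be a real matrix of order two with finite, non-zero
floating-point elements.  It is scaled by the power of two that brings
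its largest magnitude into $(\nu/8,\nu/4]$.  The columns are ordered by
their norms, computed by $\hypot$.  The signs and the order of the rows
are then chosen such that the resulting matrix, called $G'''$
in~\cite{Novakovic}, is
\[
  \begin{bmatrix}g_{11}&g_{12}\\g_{21}&g_{22}\end{bmatrix},\qquad
  g_{11}\ge g_{21}>0,\qquad 0<|g_{ij}|\le\nu/4.
\]
These transformations are error-free.

The rotation by the angle $\vartheta$ with
$t=\tan\vartheta=g_{21}/g_{11}\in(0,1]$ annihilates $g_{21}$.  It is
followed by the sign changes that make the upper triangle non-negative.
With
\[
  f_{x,y}(\tau)=\frac{x+y\tau}{\sqrt{1+\tau^2}},
\]
the exact triangular factor $R$ has $r_{11}=\sqrt{g_{11}^2+g_{21}^2}$,
and each of its other two elements is
\begin{equation}\label{e:r}
  r=|f_{x,y}(t)|,\qquad
  (x,y)=\begin{cases}
    (g_{12},g_{22}),&\text{for $r=r_{12}$},\\
    (g_{22},-g_{12}),&\text{for $r=r_{22}$}.
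  \end{cases}
\end{equation}

The computed factor $\ul{R}$ has $\ul{r_{11}}=\hypot(g_{11},g_{21})$.
With $\ul{t}=\fl(t)$, each of its other two elements is
\begin{equation}\label{e:rc}
  \ul{r}=\bigl|\fl\bigl(\ul{z}/\hypot(\ul{t},1)\bigr)\bigr|,
\end{equation}
where the numerator $\ul{z}$ is obtained in one of three ways:
\begin{enumerate}
\item If $\ul{t}=t$, then $\ul{z}=\fma(y,\ul{t},x)$.
\item If $\ul{t}\ne t$ and $xy>0$, then again $\ul{z}=\fma(y,\ul{t},x)$.
\item If $\ul{t}\ne t$ and $xy<0$, then
  $\ul{z}=\fl(\FL(\FL(xg_{11}+yg_{21})/g_{11}))$.
\end{enumerate}
In case~3 the two products are formed in $\T$.

No overflow is possible in the working precision.  Indeed,
$0\le\ul{t}\le 1$ and $1\le\hypot(\ul{t},1)\le 2$, while the column
norms, $|x+y\ul{t}|$, and $|xg_{11}+yg_{21}|/g_{11}$ are at most
$\nu/2$.  In $\T$, the products have at most $2p$ significant bits, and
they and their sum are integer multiples of $\check{\mu}^2$.  Every
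non-zero intermediate result in $\T$ therefore lies in
$[\check{\mu}^2/\nu,\nu^2]$ by magnitude, and the products are exact,
due to~\eqref{e:T}.  Hence~\eqref{e:fl} applies to every rounding above.
In particular,
\begin{equation}\label{e:t}
  \ul{t}=t\err{1},\qquad t,\ul{t}\in(0,1].
\end{equation}

\subsection{The relative errors in the triangular factor}\label{ss:3.2}
Lemma~\ref{l:f} bounds the effect of replacing $t$ by $\ul{t}$.

\begin{lemma}\label{l:f}
Assume~\eqref{e:t}.  If $xy>0$, then $f_{x,y}(\ul{t})=f_{x,y}(t)\err{1}$.
Also, $f_{1,0}(\ul{t})=f_{1,0}(t)\err{1/2}$.
\end{lemma}
\begin{proof}
For $x\ne 0$ and $xy\ge 0$, the function $f_{x,y}$ has a constant sign on
$(0,1]$, and there
\begin{equation}\label{e:der}
  \frac{\mathrm{d}\ln|f_{x,y}(\tau)|}{\mathrm{d}\ln\tau}
  =\frac{y\tau}{x+y\tau}-\frac{\tau^2}{1+\tau^2}.
\end{equation}
The first fraction lies in $[0,1]$ and the second in $[0,1/2]$.  Their
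difference is thus at most $1$ in magnitude, and at most $1/2$ if $y=0$.
Since $|\ln\ul{t}-\ln t|\le\ln\lambda$, both claims follow from the mean
value theorem.
\end{proof}

It remains to count the roundings.

\begin{theorem}\label{t:R}
Let $\ul{R}$ be computed as in Section~\ref{ss:3.1}, in the arithmetic of
Section~\ref{s:2}, with no inexact underflow in the working precision.
Then $\ul{r_{11}}=r_{11}\err{1}$, and each $r\in\{r_{12},r_{22}\}$
satisfies
\[
  \ul{r}=r\err{3},\qquad \ul{r}=r\err{4},\qquad
  \ul{r}=r\err{7/2+2\eta},
\]
in the cases 1, 2, and 3, respectively.
\end{theorem}
\begin{proof}
The element $\ul{r_{11}}$ is rounded once.  In~\eqref{e:rc} there are
three roundings to the working precision, those of the numerator, the
denominator, and the quotient.  In cases 1 and~2 there are no others, so
\[
  \ul{r}=|f_{x,y}(\ul{t})|\err{3}.
\]
This is $r\err{3}$ in case~1, where $\ul{t}=t$, and $r\err{4}$ in case~2,
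by Lemma~\ref{l:f}.  In case~3 there are two more roundings, both in
$\T$, and $(xg_{11}+yg_{21})/g_{11}=x+yt$.  By Lemma~\ref{l:f},
\[
  \ul{r}=|x+yt|\,f_{1,0}(\ul{t})\err{3+2\eta}
        =|x+yt|\,f_{1,0}(t)\err{7/2+2\eta}
        =r\err{7/2+2\eta}.\qedhere
\]
\end{proof}

Note that $r=0$ is allowed in Theorem~\ref{t:R}, and that $\ul{r}=0$
precisely when $r=0$.  The order of the columns plays no role in the
proof, as long as it is the same for $R$ and $\ul{R}$.

\section{Comparison with the original bounds}\label{s:4}
The bounds in~\cite{Novakovic} are stated in terms of the constants
\begin{equation}\label{e:d}
  \delta_1^{\pm}=
  \frac{(1\pm\varepsilon)^2}
       {\sqrt{((1\mp\varepsilon)^2+1)/2}\,(1\mp\varepsilon)},\qquad
  \delta_2^{\pm}=(1\pm\varepsilon)\delta_1^{\pm},\qquad
  \delta_3^{\pm}=(1\pm\varepsilon_{\T})\delta_1^{\pm}.
\end{equation}
Corollary~\ref{c:R} is~\cite[Theorem~3.4]{Novakovic}, with exact
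subnormal results and any $\T$ satisfying~\eqref{e:T} also admitted.

\begin{corollary}\label{c:R}
Under the assumptions of Theorem~\ref{t:R},
$\ul{r_{11}}=\delta_0r_{11}$ with
$1-\varepsilon\le\delta_0\le 1+\varepsilon$, and
\[
  (\ul{r_{12}},\ul{r_{22}})=\begin{cases}
    (\delta_1'r_{12},\delta_1''r_{22}),&\text{if $\ul{t}=t$},\\
    (\delta_2'r_{12},\delta_3'r_{22}),
      &\text{if $\ul{t}\ne t$ and $g_{12}g_{22}>0$},\\
    (\delta_3''r_{12},\delta_2''r_{22}),
      &\text{if $\ul{t}\ne t$ and $g_{12}g_{22}<0$},
  \end{cases}
\]
where
\[
  \delta_1^-\le\delta_1',\delta_1''\le\delta_1^+,\qquad
  \delta_2^-<\delta_2',\delta_2''<\delta_2^+,\qquad
  \delta_3^-\le\delta_3',\delta_3''\le\delta_3^+.
\]
\end{corollary}
\begin{proof}
By~\eqref{e:r}, $xy=g_{12}g_{22}$ for $r_{12}$ and $xy=-g_{12}g_{22}$ for
$r_{22}$, so the subscript of each factor is the number of the case in
which its element is computed.  Only the constants have to be compared.
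From $\lambda^{-1}=1-\varepsilon+\varepsilon^2/\lambda$ and
$\varepsilon_{\T}\le\varepsilon^2$ it follows that
\[
  \frac{(1+\varepsilon)^2+1}{2}\ge\lambda,\qquad
  \frac{(1-\varepsilon)^2+1}{2}\le\lambda^{-1},\qquad
  1-\varepsilon=\frac{1-\varepsilon^2}{\lambda}
  \le\frac{1-\varepsilon_{\T}}{\lambda}\le\lambda^{-1-\eta}.
\]
Substituting these into~\eqref{e:d} gives
$\delta_1^-\le\lambda^{-7/2-\eta}$ and
$\delta_1^+\ge\lambda^{7/2+\eta}$.  Since $1-\varepsilon\le\lambda^{-1}$
and $1-\varepsilon_{\T}\le\lambda^{-\eta}$, the intervals
$[1-\varepsilon,1+\varepsilon]$ and $[\delta_i^-,\delta_i^+]$ for
$i=1,2,3$ contain all factors
\[
  \err{1},\qquad \err{7/2+\eta},\qquad \err{9/2+\eta},\qquad
  \err{7/2+2\eta},
\]
respectively.  The claims now follow from Theorem~\ref{t:R}, with the
strict inequalities due to $4<9/2$.
\end{proof}

Table~\ref{t:d} compares the two sets of bounds.  Half of $\varepsilon$
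is gained in case~1 because the secant is computed from an exact tangent.
It is gained in case~2 because an error in the tangent changes the
magnitudes of the numerator and the denominator in the same direction,
as the minus sign in~\eqref{e:der} shows.

\begin{table}[hbtp]
\centering
\caption{The coefficients $c$ in the relative error bounds
$c\,\varepsilon+O(\varepsilon^2)$.}\label{t:d}
\medskip
\begin{tabular}{lcccc}
\hline
 & $r_{11}$ & case 1 & case 2 & case 3\\
\hline
\cite[Theorem~3.4]{Novakovic} & $1$ & $3.5$ & $4.5$ & $3.5$\\
Theorem~\ref{t:R} & $1$ & $3$ & $4$ & $3.5$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and future work}\label{s:5}
In the absence of inexact underflows, high relative accuracy of the
triangularization from~\cite{Novakovic} follows from the basic property
\eqref{e:fl} of rounding to nearest and the derivative~\eqref{e:der}.
Whether the double rounding of the quotient in case~3 is innocuous is
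immaterial.  The bounds thus also hold for the non-standard pairs of
binary datatypes that satisfy~\eqref{e:T}, while the original proof is
confined to the standard ones.

The constants in Theorem~\ref{t:R} are not claimed to be optimal.  Like
the original theorem, it concerns only the triangular factor.  It might
be worth exploring if a similar argument can bound the errors in the
subsequent phase of the method, the SVD of $\ul{R}$, for which the
evidence of accuracy in~\cite{Novakovic} is experimental.

\begin{thebibliography}{99}
\bibitem{Kogbetliantz}
Kogbetliantz, E.G.: Solution of linear equations by diagonalization of
coefficients matrix. Quart. Appl. Math. \textbf{13}(2), 123--132 (1955)

\bibitem{LAPACK}
Anderson, E., et al.: LAPACK Users' Guide, 3rd edn. SIAM, Philadelphia
(1999)

\bibitem{Hari-Matejas}
Hari, V., Mateja\v{s}, J.: Accuracy of two SVD algorithms for
$2\times 2$ triangular matrices. Appl. Math. Comput. \textbf{210}(1),
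232--257 (2009)

\bibitem{Novakovic}
Novakovi\'{c}, V.: Arithmetical enhancements of the Kogbetliantz method
for the SVD of order two. arXiv:2407.13116 (2024)

\bibitem{Figueroa}
Figueroa, S.A.: When is double rounding innocuous? ACM SIGNUM Newsl.
\textbf{30}(3), 21--26 (1995)

\bibitem{Roux}
Roux, P.: Innocuous double rounding of basic arithmetic operations.
J. Formaliz. Reason. \textbf{7}(1), 131--142 (2014)

\bibitem{Olver}
Olver, F.W.J.: A new approach to error arithmetic. SIAM J. Numer. Anal.
\textbf{15}(2), 368--393 (1978)

\bibitem{Higham}
Higham, N.J.: Accuracy and Stability of Numerical Algorithms, 2nd edn.
SIAM, Philadelphia (2002)

\bibitem{Novakovic-Jacobi}
Novakovi\'{c}, V.: Accurate complex Jacobi rotations. arXiv:2308.14222
(2023)

\bibitem{IEEE}
IEEE Computer Society: IEEE Standard for Floating-Point Arithmetic,
IEEE Std 754-2019. IEEE, New York (2019)

\bibitem{Jeannerod-Rump}
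Jeannerod, C.-P., Rump, S.M.: On relative errors of floating-point
operations: optimal bounds and applications. Math. Comp.
\textbf{87}(310), 803--819 (2018)
\end{thebibliography}
\end{document}
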